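# Sparsity testing beyond Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $\theta\in\mathbb R^n$ is observed with i.i.d. additive noise, and we test whether it has at most $k_0\le n/2$ non-zero entries. For Gaussian noise and dense alternatives, Carpentier and Verzelen showed that the squared minimax separation distance is of order $k_0/\log(1+k_0/\sqrt n)$. They left open the cases of a known non-Gaussian noise and of an unknown sub-Gaussian noise. We treat both, for dense alternatives.

For a known noise with a bounded density and four moments, we give an upper bound in terms of the characteristic function. It is sharp for Gaussian scale mixtures that satisfy a regularity condition. For the densities proportional to $e^{-|x|^p}$, $0<p\le2$, testing any sparsity is as easy as testing $\theta=0$ if and only if $p\le3/2$. Among known sub-Gaussian noises, the Gaussian one is the hardest, up to constants.

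When the noise is sub-Gaussian and is only known to share $J\ge2$ moments with the normal law, and $k_0\le n^{1-\zeta}$ for a fixed $\zeta>0$, the rate increases by a term of order $k_0\log(n)/J^2$. In particular, the polylogarithmic loss questioned by Carpentier and Verzelen is intrinsic. It disappears when $n$ observations of pure noise are available.

## 1 Introduction

The complexity of a signal can sometimes be assessed when the signal itself is too weak to be recovered. A clear instance is due to Carpentier and Verzelen [5]. In the vector model
$$Y_i=\theta_i+\xi_i,\qquad i=1,\dots,n,\tag{1}$$
with standard Gaussian noise, they show that one can certify that $\theta$ has more than $k_0=n^{b}$ non-zero entries, $b\in(1/2,1)$, as soon as $2k_0$ of them exceed a multiple of $(\log n)^{-1/2}$. Locating these entries would require a size of order $(\log n)^{1/2}$.

This gain comes from deconvolution, which uses the exact form of the noise. Section 5.1 of [5] therefore raises two questions. What is the rate for another known noise distribution? If the noise is only known to be sub-Gaussian, is a polylogarithmic loss unavoidable?

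We find that the Gaussian rate is far from typical. Other known noises give polynomially faster rates, and for some of them the size $k_0$ of the null hypothesis plays no role. Conversely, without a sample of pure noise, the Gaussian rate requires in general the knowledge of about $\log n$ moments.

### 1.1 Sparsity testing and separation distances

Let $\mathbb B_0[k]$ be the set of vectors with at most $k$ non-zero entries, and let $d_2(\theta,\mathbb B_0[k])$ be the Euclidean distance to this set. The $\xi_i$ are i.i.d. with a law $F$ belonging to a known class $\mathcal F$. As in [5], we test
$$\theta\in\mathbb B_0[k_0]\qquad\text{against}\qquad \theta\in\mathbb B_0[k_0+\Delta],\quad d_2(\theta,\mathbb B_0[k_0])\ge\rho .$$
The risk of a test is the sum of its largest type I and largest type II error probabilities. Each supremum runs over both $\theta$ and $F\in\mathcal F$.

Fix $\gamma\in(0,1/2]$. The minimax separation distance $\rho^*_\gamma[\mathcal F;k_0,\Delta]$ is the infimum of the $\rho$ for which some test has risk at most $\gamma$. For a known noise, $\mathcal F=\{F\}$ and we write $\rho^*_\gamma[F;k_0,\Delta]$.

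Throughout, $1\le k_0\le n/2$ and $1\le\Delta\le n-k_0$. We call the alternative *dense* when $\Delta\ge k_0\vee\sqrt n$. This includes $\Delta=n-k_0$, where nothing is assumed about the sparsity of the alternative. For Gaussian noise and dense alternatives, the squared distance found in [5] is of order
$$\Psi_0:=\frac{k_0}{\log(1+k_0/\sqrt n)}.$$
For $k_0\le\sqrt n$, this is the signal detection rate $\sqrt n$.

### 1.2 Our contribution

**(i) Known noise.** Let $\varphi$ be the characteristic function of $F$, and set
$$\Psi_F:=\sqrt n+\sup_{t\ge1}\ \frac1{t^2}\Big(k_0\wedge\frac{\sqrt n}{\sqrt t\,|\varphi(t)|}\Big).\tag{2}$$
We prove that $\rho_\gamma^{*2}\lesssim\Psi_F$ for every standardized noise with a bounded density and four moments. For dense alternatives and regular Gaussian scale mixtures (Condition (S) below), we prove the matching lower bound. Table 1 gives examples.

| Standardized noise | Decay of $\varphi$ | $\rho_\gamma^{*2}$ |
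|---|---|---|
| Gaussian [5] | $e^{-t^2/2}$ | $k_0/\log x$ |
| Logistic; Student with more than 4 degrees of freedom | exponential | $k_0/\log^2x$ |
| Density $\propto\exp(-c\lvert y\rvert^p)$, $3/2<p<2$ | $t^{-1-p}$ | $\sqrt n\,x^{(2p-3)/(2p+1)}$ |
| Same, $0<p\le3/2$ (including Laplace) | $t^{-1-p}$ | $\sqrt n$ |

*Table 1: Orders of magnitude for a known noise, dense alternatives and $x=k_0/\sqrt n\ge2$.*

**(ii) The Gaussian law is least favorable.** We show that $\rho_\gamma^{*2}\lesssim\Psi_0$ for every known centered sub-Gaussian noise. The law may be discrete or asymmetric, and $\varphi$ may vanish.

**(iii) Unknown noise.** Table 2 gives the rates for an unknown sub-Gaussian noise. Take $k_0=n^b$ with $b\in(1/2,1)$, and a dense alternative. Knowing only the mean and the variance then costs a factor $\log^2n$. Knowing $J\lesssim\log n$ moments reduces this factor to $(\log n/J)^2$.

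| Information on the noise | Range | $\rho_\gamma^{*2}$ |
|---|---|---|
| Mean zero | all $\Delta$ | $\Delta\log(en/\Delta)$ |
| Mean zero, variance one | all $\Delta$ | $[\Delta\log(en/\Delta)]\wedge[\sqrt n+k_0\log(en/k_0)]$ |
| First $J\ge2$ moments are those of $\mathcal N(0,1)$ | dense, $k_0\le n^{1-\zeta}$ | $\Psi_0+k_0\log(n)/J^2$ |
| Mean zero, and $n$ pure noise observations | dense | $\Psi_0$ |

*Table 2: Orders of magnitude for an unknown sub-Gaussian noise.*

### 1.3 Related literature

**Signal detection.** The case $k_0=0$ is classical for Gaussian noise [2]. Detection boundaries for known non-Gaussian noises, including the densities $e^{-|x|^p}$, are given in [9, 4]. Comminges, Collier, Ndaoud and Tsybakov [7] estimate $\|\theta\|_2$ under an unknown sub-Gaussian noise. Their rates are the analogues for $k_0=0$ of the first two rows of Table 2, and we borrow their idea of absorbing a sparse signal into the noise law.

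**Composite null hypotheses.** The closest work is [5], extended to Gaussian regression in [6]. From [5] we take the formulation of the problem, a padding reduction and a moment-matching lemma. That lemma follows the approach of Lepski, Nemirovski and Spokoiny [13]. Matching Fourier transforms at low frequencies, as we do for Theorem 1, is also used in [5] for an unknown variance.

**Deconvolution.** Jin [12] introduced Fourier statistics for the proportion of non-zero means. The contrast between ordinary smooth and supersmooth noises is familiar from density estimation [10] and from the estimation of linear functionals [3]. Dividing by a thresholded empirical characteristic function goes back to Neumann [15]. For a general known noise, Diakonikolas, Iakovidis, Kane and Liu [8] use Fourier methods to estimate a common location under sparse shifts. These works do not give separation distances from $\mathbb B_0[k_0]$.

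### 1.4 Notation and organization of the paper

We order the entries of a vector as $|\theta_{(1)}|\ge\dots\ge|\theta_{(n)}|$. The density of $\mathcal N(0,v)$ is $\phi_v$, and $Z$ is a standard normal variable. For a signed measure $\nu$, we write $\hat\nu(t)=\int e^{ity}d\nu(y)$, and $\|\nu\|$ is its total variation norm.

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $\gamma$ and on the parameters $\kappa,K,\zeta$ of the statement at hand. They never depend on $n,k_0,\Delta$ or $J$. We always assume that $n$ exceeds such a constant.

Section 2 deals with a known noise and Section 3 with an unknown noise. Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Sparsity testing with known noise distribution

We use the following conditions.

- **(M)** $\mathbb E\xi=0$ and $\mathbb E\xi^4\le\kappa$.
- **(D)** $\mathbb E\xi^2=1$, and $F$ has a density $f\le\kappa$.
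- **(S)** $\xi$ is distributed as $\sqrt V Z$, with $V>0$ independent of $Z$, and $\int_t^\infty\varphi^2\le\kappa\,t\,\varphi(t)^2$ for all $t\ge1$.

All the laws of Table 1 are Gaussian scale mixtures [1, 16]. The inequality in (S) follows from the decay of their characteristic functions. For $e^{-|x|^p}$ with $p<2$, the function $\varphi$ is proportional to a symmetric $p$-stable density, so that $\varphi(t)\asymp t^{-1-p}$ on $[1,\infty)$.

### 2.1 Minimax lower bound

**Theorem 1.** *Under (M), (D) and (S), and for $\Delta\ge k_0\vee\sqrt n$,*
$$\rho_\gamma^{*2}[F;k_0,\Delta]\ge c\,\Psi_F .$$

The proof uses a grid with a mesh of order $1/t$. Under the null, about $u$ non-zero entries of $\theta$ are placed on its even points. Under the alternative, about $2u$ entries are placed on its odd points. The two priors nearly agree at frequencies below $t$. They cannot be told apart as long as $u\lesssim\sqrt n/(\sqrt t\,\varphi(t))$, and they are separated by a squared distance of order $u/t^2$.

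### 2.2 Minimax upper bound

#### 2.2.1 A multiscale test

For $\lambda>0$, define a smooth version of $x^2\wedge\lambda$ by
$$g_\lambda(x):=\lambda\big[1-(1-x^2/\lambda)_+^4\big].$$
Under the null, $\sum_ig_\lambda(\theta_i)-k_0\lambda\le0$ for every $\lambda$. At $\lambda=\theta_{(k_0)}^2$, this quantity is of order $d_2^2(\theta,\mathbb B_0[k_0])$.

This scale is unknown, and a union bound over all scales would lose an unbounded factor. We avoid the loss by looking only at the scales just below the point where the profile becomes very negative.

Given a target rate $R\ge\sqrt n$, set
$$\ell:=R/k_0,\qquad m(x):=x^2\wedge\ell,\qquad\Lambda:=\{2^j\ell:\ j=0,1,\dots\}.$$
We seek functions $h_\lambda$, $\lambda\in\Lambda$, such that for all $x\in\mathbb R$,
$$\big|\mathbb Eh_\lambda(x+\xi)-g_\lambda(x)\big|\le\tfrac12\big[m(x)+R/n\big],\tag{3}$$
$$\mathbb E\big[(h_\lambda-g_\lambda)^2(x+\xi)\big]\le C_0\big[R^2/n+\ell\,m(x)\big].\tag{4}$$

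Put $S_\lambda:=\sum_ih_\lambda(Y_i)-k_0\lambda$. For a constant $a$, let $\hat\lambda$ be the largest $\lambda\in\Lambda$ such that $S_\lambda\ge-aR$. The test rejects the null if $\hat\lambda$ exists and
$$S_\lambda\ge aR\quad\text{for some }\lambda\in\Lambda\text{ with }\lambda\ge2^{-8}\hat\lambda .$$

**Proposition 1.** *Assume that the $\xi_i$ are independent and that each satisfies (M), (3) and (4). For any $\alpha\in(0,1)$, there exists $a=a(\alpha,\kappa,C_0)$ such that the test rejects*

- *with probability at most $\alpha$ when $d_2^2(\theta,\mathbb B_0[k_0])\le R$;*
- *with probability at least $1-\alpha$ when $d_2^2(\theta,\mathbb B_0[k_0])\ge32aR$.*

The level is thus also controlled for approximately sparse vectors.

#### 2.2.2 Deconvolution

Write $g_\lambda(x)=\int w_\lambda(t)(1-e^{itx})\,dt$, where $w_\lambda$ is real and even. Given a symmetric set $G$ of frequencies, define
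$$H_\lambda(y):=\int_Gw_\lambda(t)\Big(1-\frac{e^{ity}}{\varphi(t)}\Big)dt,\qquad\omega(G):=\int_{\mathbb R\setminus G}\frac{dt}{|t|^3}.\tag{5}$$
The single number $\omega(G)$ controls the bias of $H_\lambda$ at all scales. Taking $h_\lambda=H_\lambda$ gives the following bounds.

**Theorem 2.** *Under (M), for every $\Delta$ and every $\eta\in(0,1)$,*
$$\rho_\gamma^{*2}[F;k_0,\Delta]\le C\Big[\frac{\sqrt n}\eta+k_0\int_{\{|\varphi|<\eta\}}\frac{dt}{|t|^3}\Big].\tag{6}$$
*Under (M) and (D), for every $\Delta$, we have $\rho_\gamma^{*2}[F;k_0,\Delta]\le C\,\Psi_F$.*

With $\eta=1/2$, the bound (6) is $C(\sqrt n+k_0)$ for every noise that satisfies (M).

### 2.3 Combination of the bounds

**Corollary 1.** *Under (M), (D) and (S), and for dense alternatives, $\rho_\gamma^{*2}[F;k_0,\Delta]\asymp\Psi_F$. For a fixed such $F$, this is $O(\sqrt n)$ uniformly over $k_0\le n/2$ if and only if $\inf_{t\ge1}t^{5/2}\varphi(t)>0$.*

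The second claim holds because $\Psi_F/\sqrt n$ is at most $1+\sup_{t\ge1}[t^{5/2}\varphi(t)]^{-1}$, and converges to this value when $k_0=\lfloor n/2\rfloor$.

We say that $F$ is $K$-sub-Gaussian if it is centered and $\int e^{x^2/K^2}dF(x)\le2$. Its characteristic function is then entire of order at most two. This limits the size of the set $\{|\varphi|<\eta\}$ in (6).

**Corollary 2.** *For every $K$-sub-Gaussian law $F$ and every $\Delta$, we have $\rho_\gamma^{*2}[F;k_0,\Delta]\le C\,\Psi_0$, where $C$ depends only on $K$ and $\gamma$.*

## 3 Sparsity testing with unknown noise distribution

Fix $K\ge2$. Given a $K$-sub-Gaussian law $F_*$, let $\mathcal S_J(F_*)$ be the class of $K$-sub-Gaussian laws with the same first $J$ moments as $F_*$. We write $\mathcal S_J$ when $F_*=\mathcal N(0,1)$. Thus $\mathcal S_1$ contains all $K$-sub-Gaussian laws, and $\mathcal S_2$ contains those with variance one.

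### 3.1 Lower bound

**Theorem 3.** *There are numerical constants $c,u_0>0$ such that the following holds. Let $J\ge2$, and let $u$ satisfy $u_0\le u\le(k_0\wedge\Delta)/8$ and $u\le ne^{-4J}/2$. Then*
$$\rho_\gamma^{*2}[\mathcal S_J;k_0,\Delta]\ge c\,\frac{u\log(n/u)}{J^2}.$$

The proof starts from two priors $\pi_0,\pi_1$ that share $J$ moments. Each prior is then hidden in the noise of the other hypothesis. The noise law is $Q*\pi_1$ under the null and $Q*\pi_0$ under the alternative, so both give the marginal law $Q*\pi_0*\pi_1$. The law $Q$ is chosen so that both noises belong to $\mathcal S_J$.

### 3.2 Upper bound

Only polynomials of degree at most $J$ have a known expectation over the whole class. We therefore compute $H_\lambda$ as if the noise law were $F_*$. We then replace it by a polynomial on an interval that contains almost all the noise variables.

**Theorem 4.** *For every $K$-sub-Gaussian law $F_*$, every $J\ge2$ and every $\Delta$,*
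$$\rho_\gamma^{*2}[\mathcal S_J(F_*);k_0,\Delta]\le C\Big[\Psi_0+k_0\,\frac{J+\log(n/k_0)}{J^2}\Big].$$
*The same test works when the $\xi_i$ are independent with different laws in $\mathcal S_J(F_*)$.*

### 3.3 Combination of the bounds

**Corollary 3.**

*(i) Fix $\zeta\in(0,1)$. For $k_0\le n^{1-\zeta}$, $\Delta\ge k_0\vee\sqrt n$ and all $J\ge2$,*
$$\rho_\gamma^{*2}[\mathcal S_J;k_0,\Delta]\asymp\Psi_0+\frac{k_0\log n}{J^2}.$$

*(ii) For all $k_0\le n/2$ and all $\Delta$,*
$$\rho_\gamma^{*2}[\mathcal S_2;k_0,\Delta]\asymp\Big[\Delta\log\frac{en}\Delta\Big]\wedge\Big[\sqrt n+k_0\log\frac{en}{k_0}\Big],\qquad\rho_\gamma^{*2}[\mathcal S_1;k_0,\Delta]\asymp\Delta\log\frac{en}\Delta .$$

Part (ii) settles the second question of [5]. With a known variance, the loss relative to Gaussian noise is polylogarithmic. It reaches $\log^2n$, and no test avoids it. With only a bound on the sub-Gaussian norm, the loss can be polynomial in $n$.

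### 3.4 Learning the noise from a control sample

**Theorem 5.** *Suppose that $F\in\mathcal S_1$ is unknown, and that we also observe an i.i.d. sample $\xi'_1,\dots,\xi'_n$ from $F$, independent of $Y$. For dense alternatives, the squared minimax separation distance is then of order $\Psi_0$.*

## 4 Discussion

### 4.1 Other regimes

Except in Corollary 3(ii), our upper and lower bounds are matched only for dense alternatives. For sparse alternatives and a known noise, the tails of $F$ also matter, as they already do when $k_0=0$ [4]. Theorems 3 and 4 also leave a gap when $k_0=n^{1-o(1)}$ and $\log(n/k_0)\ll J\ll\log n$.

We have studied one null hypothesis at a time. We do not know whether all values of $k_0$ can be handled simultaneously at no cost, as the sparsity estimator of [5] does for Gaussian noise.

### 4.2 Other noise distributions

We do not claim that $\Psi_F$ is sharp without Condition (S). A density that vanishes at the edge of its support, for instance, may allow statistics with a smaller variance than our bound accounts for. It is also open whether $n$ control observations suffice to attain the polynomial rates of Table 1 without knowing $F$.

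## Appendix A. Proofs of the results with known noise distribution

### A.1 Proof of the lower bound

We begin with a form of Le Cam's method that is also used in Appendix B.

Let $\sigma_0,\sigma_1$ be non-negative measures on $\{|x|\ge\tau\}$, with $\|\sigma_0\|\le1$ and $1.9\le\|\sigma_1\|\le2$. Let $u_0\le u\le\Delta/8$, where $u_0$ is a large numerical constant. If $\sigma_0=0$, put $k'=0$. Otherwise, assume that $u\le k_0/8$ and put $k'=\lceil3u/2\rceil$. Define
$$n'=n-k_0+k'\ge n/2,\qquad\epsilon=u/n'\le1/4,\qquad\pi_j=(1-\epsilon\|\sigma_j\|)\delta_0+\epsilon\sigma_j .$$

**Lemma 1.** *Suppose that $F_0,F_1\in\mathcal F$, and that the total variation distance between $(F_0*\pi_0)^{\otimes n'}$ and $(F_1*\pi_1)^{\otimes n'}$ is at most $1/4$. Then $\rho_\gamma^{*2}[\mathcal F;k_0,\Delta]\ge u\tau^2/4$.*

*Proof.* Under hypothesis $j$, use the noise law $F_j$ and draw the first $n'$ entries of $\theta$ independently from $\pi_j$. Draw the other $k_0-k'$ entries independently and uniformly from $[\tau,\tau+B]$. The contribution of these last entries to the total variation distance tends to zero as $B\to\infty$. Choose $B$ so that it is at most $0.1$.

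Let $N$ be the number of non-zero entries among the first $n'$. By Chebyshev's inequality, each of the following events has probability at least $0.95$.

- Under hypothesis 0, $N\le k'$. Then $\theta\in\mathbb B_0[k_0]$.
- Under hypothesis 1, $1.8u\le N\le3u$. Then $\theta\in\mathbb B_0[k_0+\Delta]$, and at least $k_0+u/4$ entries have absolute value at least $\tau$.

Every test therefore has risk at least $1-0.25-0.1-0.1>\gamma$ at $\rho^2=u\tau^2/4$. ∎

The next lemma turns a gap in the spectrum into a $\chi^2$ bound. A Gaussian window is needed to control the weight $1/f$.

**Lemma 2.** *Assume (M), (D) and (S). Let $\mu$ be a finite signed measure with $\hat\mu=0$ on $(-\Omega,\Omega)$, where $\Omega\ge0$. Put $\nu=e^{-4y^2}\mu$ and $\bar\nu=\nu-\nu(\mathbb R)\delta_0$. Then*
$$\int\frac{(f*\bar\nu)^2}f\le C\|\mu\|^2\Big[e^{-\Omega^2/32}+\int_{\Omega/3}^\infty\varphi^2\Big].$$

*Proof.* We may assume that $\|\mu\|=1$. For $b\in[2,4]$, let $\mu_b=e^{-by^2}\mu$. Since $\hat\mu_b(t)=\mathbb E\hat\mu(t+\sqrt{2b}\,Z)$,
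$$|\hat\mu_b(t)|\le\mathbf 1_{|t|>\Omega/2}+2e^{-\Omega^2/64}.\tag{7}$$
In particular, $|\nu(\mathbb R)|\le2e^{-\Omega^2/64}$, so it suffices to prove the bound for $\nu$. Write $f=f_1+f_2$, where $f_1=\mathbb E[\phi_V\mathbf 1_{V\le1/4}]$.

*Large variances.* By the Cauchy–Schwarz inequality,
$$\int\frac{(f_2*\nu)^2}f\le\sup_{v\ge1/4}\int\frac{(\phi_v*\nu)^2}{\phi_v}=\sup_{v\ge1/4}\iint e^{yy'/v}\,d\nu(y)\,d\nu(y').$$
The double integral equals $\sum_j(\int y^jd\nu)^2/(j!\,v^j)$, which is non-increasing in $v$. At $v=1/4$, it equals
$$\iint e^{-2(y-y')^2}d\mu_2(y)\,d\mu_2(y')=\mathbb E|\hat\mu_2(2Z)|^2 .$$
By (7), this is at most $Ce^{-\Omega^2/32}$.

*Small variances.* We have $\mathbb EV=1$ and $3\,\mathbb EV^2\le\kappa$. The Paley–Zygmund and Markov inequalities give $\mathbb P(1/2\le V\le4\kappa)\ge1/(2\kappa)$. Hence $f(x)\ge ce^{-x^2}$.

For $v\le1/4$, completing the square gives
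$$e^{x^2/2}\phi_v(x-y)=\frac{e^{y^2/(2-2v)}}{\sqrt{1-v}}\ \phi_{v/(1-v)}\Big(x-\frac y{1-v}\Big).$$
The Fourier transform of $e^{x^2/2}(\phi_v*\nu)(x)$ is therefore
$$(1-v)^{-1/2}\,e^{-vt^2/(2-2v)}\,\hat\mu_b\Big(\frac t{1-v}\Big),\qquad b=4-\frac1{2-2v}\in[2,4].$$
Apply (7) and integrate over $V$, using $\mathbb Ee^{-Vt^2/2}=\varphi(t)$. The Fourier transform of $e^{x^2/2}(f_1*\nu)(x)$ is then bounded in modulus by
$$C\varphi(t)\big[\mathbf 1_{|t|>\Omega/3}+e^{-\Omega^2/64}\big].$$
Plancherel's identity and the bound $\int\varphi^2=2\pi\int f^2\le2\pi\kappa$ conclude the proof. ∎

**Proof of Theorem 1.** We apply Lemma 1 with $F_0=F_1=F$. Suppose that $\pi_1-\pi_0=\epsilon\bar\nu$. Since $\pi_0\ge\delta_0/2$, the $\chi^2$ divergence of $F*\pi_1$ from $F*\pi_0$ is at most $2\epsilon^2\int(f*\bar\nu)^2/f$. By tensorization, the condition of Lemma 1 holds as soon as
$$u^2\int\frac{(f*\bar\nu)^2}f\le c_0\,n,\tag{8}$$
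where $c_0$ is a small numerical constant.

*Step 1: the term $\sqrt n$.* Take $\sigma_0=0$, $\sigma_1=2\delta_1$ and $\tau=1$. Lemma 2, with $\mu=2e^4\delta_1$ and $\Omega=0$, shows that (8) holds for $u=c\sqrt n$. Thus $\rho_\gamma^{*2}\gtrsim\sqrt n$.

*Step 2: construction of the priors.* Let $b_0=1$ and $b_j=\big(\frac{\sin(\pi j/4)}{\pi j/4}\big)^2$ for $j\ne0$. These are the Fourier coefficients of a triangle:
$$\sum_{j\in\mathbb Z}b_je^{ijs}=4(1-2|s|/\pi)_+,\qquad|s|\le\pi .$$
Taking $s=0$ and $s=\pi$ shows that the odd coefficients sum to $2$. The even coefficients other than $b_0$ sum to $1$. Moreover, the measure $\mu=\sum_j(-1)^{j+1}b_j\delta_{j\tau}$ satisfies $\hat\mu=0$ on $(-\Omega,\Omega)$, with $\Omega=\pi/(2\tau)$. Set
$$\sigma_0=\sum_{j\ne0\text{ even}}b_je^{-4j^2\tau^2}\delta_{j\tau},\qquad\sigma_1=\sum_{j\text{ odd}}b_je^{-4j^2\tau^2}\delta_{j\tau}.$$
Then $\|\sigma_0\|\le1$, and $\|\sigma_1\|\in[1.9,2]$ when $\tau$ is below a numerical constant. The measures $\pi_1-\pi_0$ and $\epsilon\bar\nu$ agree away from zero and both have total mass zero. Hence they are equal.

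*Step 3: conclusion.* Fix $t\ge1$, and take $\tau=c/t$ with $c$ small enough that $\Omega\ge6t$. Jensen's inequality gives $\varphi(t)\ge e^{-t^2/2}$, so $e^{-\Omega^2/32}\le\varphi(t)^2$. Lemma 2 and (S) then yield $\int(f*\bar\nu)^2/f\le Ct\varphi(t)^2$. Thus (8) holds for
$$u=c\Big(k_0\wedge\frac{\sqrt n}{\sqrt t\,\varphi(t)}\Big).$$
If $u\ge u_0$, Lemma 1 gives $\rho_\gamma^{*2}\gtrsim u/t^2$. If $u<u_0$, the same bound follows from Step 1. It remains to take the supremum over $t$. ∎

### A.2 Proofs of the upper bounds

We first record some properties of $g_\lambda$:
$$x^2\wedge\lambda\le g_\lambda(x)\le4x^2\wedge\lambda,\qquad|g''_\lambda|\le C,\qquad(g'_\lambda)^2\le C\,[g_\lambda\wedge(\lambda-g_\lambda)].\tag{9}$$
The last bound holds because every non-negative function $g$ on $\mathbb R$ satisfies $(g')^2\le2\|g''\|_\infty\,g$.

We also have $m(x+\xi)\le2m(x)+2\xi^2$. Under (M), this gives
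$$\mathbb E\,m(x+\xi)^2\le C\,[1+\ell\,m(x)].\tag{10}$$

**Proof of Proposition 1.** Write $d^2=d_2^2(\theta,\mathbb B_0[k_0])=\sum_{i>k_0}\theta_{(i)}^2$, and define
$$A_\lambda=\sum_{i>k_0}g_\lambda(\theta_{(i)}),\qquad D_\lambda=\sum_{i\le k_0}\big[\lambda-g_\lambda(\theta_{(i)})\big].$$
Then $\sum_ig_\lambda(\theta_i)-k_0\lambda=A_\lambda-D_\lambda$. We use three facts.

- (a) $A_\lambda\le4d^2$, and $\sum_im(\theta_i)\le R+A_\lambda$ for $\lambda\ge\ell$.
- (b) $D_\ell\le R$, and $D_\lambda/\lambda$ is non-decreasing with limit $k_0$. In particular, $D_{2\lambda}\ge2D_\lambda$ and $D_\lambda\to\infty$.
- (c) If $D_{2\lambda}>0$, then $\theta_{(k_0)}^2<2\lambda$, and therefore $A_\lambda\ge d^2/2$.

Taylor's formula, (M) and (9) give
$$\operatorname{Var}g_\lambda(x+\xi)\le C\big[1+g_\lambda(x)\wedge(\lambda-g_\lambda(x))\big].$$
We combine this with (3), (4) and (a), and use $\ell\le R$ and $n\le R^2$. This yields
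$$|\mathbb ES_\lambda-A_\lambda+D_\lambda|\le R+A_\lambda/2,\qquad\operatorname{Var}S_\lambda\le CR\,(R+A_\lambda+D_\lambda).\tag{11}$$
All the probability bounds below follow from (11) and Chebyshev's inequality. We take $a\ge16$.

*Level of the test.* Suppose that $d^2\le R$. Then $|\mathbb ES_\lambda+D_\lambda|\le7R$. Let $\lambda_0$ be the largest $\lambda\in\Lambda$ with $D_\lambda\le R$, which exists by (b). We have $\mathbb P(S_{\lambda_0}<-aR)\le C/a^2$.

Outside this event, a rejection requires $S_\lambda\ge aR$ for some $\lambda\ge2^{-8}\lambda_0$. For each $\lambda$,
$$\mathbb P(S_\lambda\ge aR)\le\frac{CR}{aR+D_\lambda}.$$
By (b), $D_{2^j\lambda_0}\ge2^{j-1}R$ for $j\ge1$. The probability of rejection is thus at most
$$\frac Ca+\sum_{j\ge1}\frac C{a+2^{j-1}}\le\frac{C\log a}a .$$

*Power of the test.* Suppose that $d^2\ge32aR$. Let $\lambda_1$ be the largest $\lambda\in\Lambda$ with $D_\lambda\le d^2/8$. By (c), $A_{\lambda_1}\ge d^2/2$, so
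$$\mathbb ES_{\lambda_1}\ge d^2/8-R\ge aR+d^2/16 .$$
Hence $\mathbb P(S_{\lambda_1}<aR)\le CR/d^2\le C/a$.

For $\lambda=2^j\lambda_1$ with $j\ge9$, (b) gives $D_\lambda\ge2^{j-4}d^2\ge32d^2$. Therefore
$$\mathbb ES_\lambda\le7d^2-D_\lambda\le-aR-D_\lambda/2,$$
and $\mathbb P(S_\lambda\ge-aR)\le CR/D_\lambda$. These probabilities sum to at most $C/a$.

With probability at least $1-C/a$, we thus have $\lambda_1\le\hat\lambda\le2^8\lambda_1$ and $S_{\lambda_1}\ge aR$, and the test rejects. It remains to take $a$ large. ∎

**Proof of Theorem 2.** The function $(1-x^2)_+^4$ is of class $C^3$, has compact support, and its fourth derivative has bounded variation. Hence $w_\lambda(t)=\lambda^{3/2}w_1(\sqrt\lambda\,t)$ with $|w_1(t)|\le C(1+|t|)^{-5}$. Uniformly in $\lambda$, it follows that
$$|w_\lambda(t)|\le\frac C{|t|^3},\qquad t^2|w_\lambda(t)|\le\frac C{\lambda|t|^3},\qquad\int t^2|w_\lambda|\le C,\qquad\int|t|^5w_\lambda^2\le C.\tag{12}$$

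*Bias.* The function $H_\lambda$ is real, and
$$\mathbb EH_\lambda(x+\xi)=g_\lambda^G(x):=\int_Gw_\lambda(t)(1-\cos tx)\,dt .$$
By (12), $|g_\lambda^G(x)-g_\lambda(x)|\le C\omega(G)(1\wedge x^2/\lambda)$. Consequently, there is a numerical constant $C_*$ such that
$$R\ge C_*k_0\,\omega(G)\quad\Longrightarrow\quad|g_\lambda^G-g_\lambda|\le m/4\ \text{ for all }\lambda\ge\ell .\tag{13}$$
For such an $R$, Condition (3) holds.

*Second moment.* We have $H_\lambda=g_\lambda^G+z_\lambda$, where
$$z_\lambda(y)=\int_Gw_\lambda(t)\,e^{ity}\,\frac{\varphi(t)-1}{\varphi(t)}\,dt .$$
By (10) and (13), Condition (4) holds as soon as $\mathbb Ez_\lambda(x+\xi)^2\le CR^2/n$. Since $|1-\varphi(t)|\le Ct^2$, (12) gives
$$\|z_\lambda\|_\infty\le C/\inf_G|\varphi|.\tag{14}$$
Taking $G=\{|\varphi|\ge\eta\}$ and $R=\sqrt n/\eta+C_*k_0\omega(G)$ in Proposition 1 proves (6).

*Bounded density.* Assume (D), so that $|\varphi|\ge1/2$ on $[-1,1]$. Put $\eta=\sqrt n/\Psi_F\le1$ and
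$$G=[-1,1]\cup\{t:\ |t|^{5/2}|\varphi(t)|\ge\eta\}.$$
The integral in (5) converges absolutely, because $w_\lambda(t)=O(|t|^{-5})$.

If $t\notin G$, then $|t|>1$ and $\sqrt n/(|t|^{5/2}|\varphi(t)|)>\Psi_F$. By (2), this forces $k_0/t^2\le\Psi_F$. Hence $\omega(G)\le\Psi_F/k_0$.

By (14), the frequencies in $[-1,1]$ contribute a bounded function to $z_\lambda$. Let $\tilde z_\lambda$ be the contribution of the other frequencies. By Plancherel's identity and (12),
$$\mathbb E\tilde z_\lambda(x+\xi)^2\le\kappa\int\tilde z_\lambda^2\le C\int_{G\setminus[-1,1]}\frac{w_\lambda^2}{|\varphi|^2}\le\frac C{\eta^2}\int|t|^5w_\lambda^2\le\frac{C\,\Psi_F^2}n .$$
Proposition 1 therefore applies with $R=(1+C_*)\Psi_F$. ∎

For sub-Gaussian laws, we use Cartan's estimate [14, Chapter I, Theorem 11]. It states the following. Let $\psi$ be holomorphic on $\{|z|\le2eT\}$ with $\psi(0)=1$, and let $0<\delta<3e/2$. Then, on $\{|z|\le T\}$ and outside a family of discs whose radii sum to at most $4\delta T$,
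$$\log|\psi(z)|\ge-\Big(2+\log\frac{3e}{2\delta}\Big)\log\max_{|z'|=2eT}|\psi(z')|.$$

**Lemma 3.** *If $F$ is $K$-sub-Gaussian and $L\ge1$, then $\int_{\{|\varphi|<e^{-L}\}}|t|^{-3}dt\le C/L$.*

*Proof.* Since $\mathbb E\xi^2\le K^2$, we have $|\varphi|\ge1/2$ on $[-1/K,1/K]$. For complex $z$,
$$|\varphi(z)|\le\mathbb Ee^{|z\xi|}\le2e^{K^2|z|^2/4}.$$
For $T\ge1/K$, the logarithm of the maximum in Cartan's estimate is thus at most $CT^2$. It follows that the set $\{t\in[-T,T]:|\varphi(t)|<e^{-L}\}$ has measure at most $CTe^{-cL/T^2}$. Summing over $T=2^j/K$, $j\ge1$, the integral is at most
$$C\sum_TT^{-2}e^{-cL/T^2}\le C/L .\qquad∎$$

**Proof of Corollary 2.** The inequality $\log(1+x)\le x/\sqrt{1+x}$ gives
$$\sqrt n\,(1+k_0/\sqrt n)^{1/2}\le\Psi_0 .\tag{15}$$
Apply (6) and Lemma 3 with $\eta=e^{-L_0}$, where $L_0=1+\frac12\log(1+k_0/\sqrt n)$. Both terms of (6) are at most $C\Psi_0$. ∎

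## Appendix B. Proofs of the results with unknown noise distribution

### B.1 Proof of the lower bound

We use the moment-matching lemma from the supplement of [5], with mass ratio $1/2$. For every even $N\ge2$, it provides two symmetric non-negative measures with the following properties:

- their masses are $1/2$ and $1$;
- they are supported on $\{a_N\le|x|\le1\}$, where $a_N=\tanh(N^{-1}\operatorname{arcosh}3)$;
- their moments of orders $1,\dots,N$ coincide.

**Proof of Theorem 3.**

*Step 1: the priors.* With $\epsilon$ as in Lemma 1, put $L=\log(1/\epsilon)$ and $M=\sqrt L/30$. The assumptions give $L\ge4J$ and $L\ge\frac12\log(n/u)$.

Take the even $N\in\{J,J+1\}$. Multiply the two measures above by two and dilate them by $M$. This gives measures $\sigma_0,\sigma_1$ of masses $1$ and $2$ on $\{\tau\le|x|\le M\}$, with $\tau\ge cM/J$. The corresponding priors $\pi_0,\pi_1$ share their first $J$ moments.

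*Step 2: a common factor.* Let $\mathcal L(z)=\int e^{zx}d\pi_0(x)$ and $\varrho=L/(2M)=15\sqrt L$. For $|z|\le\varrho$,
$$|\mathcal L(z)-1|\le\epsilon e^{M\varrho}=\sqrt\epsilon\le1/2 .$$
By Cauchy's inequality, $1/\mathcal L(z)=1+\sum_{j\ge1}\alpha_jz^j$ with $|\alpha_j|\le2\sqrt\epsilon\,\varrho^{-j}$.

Let $\mathrm{He}_j$ be the Hermite polynomials, so that $e^{zx-z^2/2}=\sum_j\mathrm{He}_j(x)z^j/j!$. Define a linear form on the polynomials of degree at most $J$ by $\mathrm{He}_0\mapsto0$ and $\mathrm{He}_j\mapsto j!\,\alpha_j$. Since $J/\varrho^2\le1/900$, its norm with respect to $L^2(\phi_1)$ is
$$\Big(\sum_{j=1}^Jj!\,\alpha_j^2\Big)^{1/2}\le2\sqrt\epsilon\,\Big(\sum_{j\ge1}900^{-j}\Big)^{1/2}\le\frac{\sqrt\epsilon}{10}.$$

For a polynomial $P$ of degree at most $J$, Gaussian hypercontractivity gives $\|P\|_4\le3^{J/2}\|P\|_2$ [11, Theorem 5.10]. By Hölder's inequality, $\|P\|_2\le3^J\|P\|_1$. Since $3^J\sqrt\epsilon\le1$, the linear form has norm at most $1/10$ with respect to $L^1(\phi_1)$.

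By the Hahn–Banach theorem, it is represented by a function $r$ with $\|r\|_\infty\le1/10$. Then $Q=(1+r)\phi_1$ is a probability density, and
$$\int e^{zx}\,dQ(x)=\frac{e^{z^2/2}}{\mathcal L(z)}+O(z^{J+1}).$$

*Step 3: the noise laws.* Let $F_0=Q*\pi_1$ and $F_1=Q*\pi_0$. By Steps 1 and 2, both have the first $J$ moments of $\mathcal N(0,1)$. Since $\mathbb Ee^{(Z+x)^2/4}=\sqrt2\,e^{x^2/2}$ and $\epsilon\le e^{-8}$,
$$\int e^{x^2/4}dF_j\le1.1\sqrt2\,\big(1+2\epsilon e^{M^2/2}\big)\le2 .$$
Hence $F_0,F_1\in\mathcal S_J$. Finally, $F_0*\pi_0=F_1*\pi_1$. Lemma 1 gives $\rho_\gamma^{*2}\ge u\tau^2/4\ge c\,uL/J^2$. ∎

### B.2 Proofs of the upper bounds and of Corollary 3

**Proof of Theorem 4.** Write $\varphi_*$ and $\mathbb E_*$ for the characteristic function and the expectation under $F_*$. We check (3) and (4) for every $F\in\mathcal S_J(F_*)$.

*Step 1: choice of the parameters.* Let $M=C_1\sqrt{J+\log(n/k_0)}$. We choose $C_1\ge1$, depending only on $K$, so that every $K$-sub-Gaussian variable satisfies
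$$\big(\mathbb E|\xi|^{2J+2}\big)^{1/(2J+2)}\le M/2,\qquad\mathbb P(|\xi|>M/2)\le(k_0/n)^2 .\tag{16}$$
For a constant $c_1\le e^{-3}$ to be fixed at the end, set
$$s=c_1\Big[\frac JM\wedge\sqrt{\log(e+k_0/\sqrt n)}\Big],\qquad G=\{|t|\le s:\ |\varphi_*(t)|\ge e^{-1-s^2}\}.$$
Lemma 3 gives $\omega(G)\le C/s^2$. Take $R=C_2k_0/s^2+\sqrt n\,e^{s^2}$, with $C_2\ge1$ large enough for (13) to apply. By (15), once $c_1$ is fixed, $R$ is at most a constant times the rate in the theorem. In the rest of the proof, the constants $C$ do not depend on $c_1$.

*Step 2: construction of $h_\lambda$.* Define $H=H_\lambda$ by (5), with $\varphi_*$ in place of $\varphi$. By (12), $\|H^{(J+1)}\|_\infty\le Ws^{J-1}$ with $W=Ce^{s^2}$. Put
$$\beta=\frac{W(sM)^{J-1}}{(J-1)!}.$$
We have $sM\le c_1J$, $s^2\le J$ and $J^{J-1}/(J-1)!\le e^J$. Hence $\beta\le Ce^{2J}c_1^{J-1}\le Cc_1/J^2$. Since $M^2/J^2\le1/s^2\le\ell$, it follows that
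$$\beta\,(x^2\wedge M^2)\le Cc_1\,m(x)\quad\text{for all }x .\tag{17}$$

Let $P$ be the Taylor polynomial of $H$ at zero, of degree $J$, and let $q=P-H$. Then
$$|q^{(i)}(y)|\le\beta\,|y|^{2-i}\,(|y|/M)^{J-1},\qquad i=0,1,2 .$$
Put $\bar q(x)=\mathbb E_*q(x+\xi)$. By (16) and the Cauchy–Schwarz inequality, $|\bar q(0)|+|\bar q'(0)|\le C\beta$. Also, $|\bar q''(x)|\le\beta$ for $|x|\le M/2$. Define
$$\tilde q(y)=q(y)-\bar q(0)-\bar q'(0)\,y,\qquad h_\lambda(y)=H(y)+\tilde q(y)\mathbf 1_{|y|\le M}.$$

*Step 3: Condition (4).* By (17),
$$|h_\lambda(y)-H(y)|\le C\beta\,(1+y^2\wedge M^2)\le C\,[1+m(y)].$$
By (13) and (14), $|H-g_\lambda|\le m/4+Ce^{s^2}$. Together with (10), these two bounds give (4).

*Step 4: Condition (3).* Suppose first that $|x|\le M/2$. Write $h_\lambda=(H+\tilde q)-\tilde q\,\mathbf 1_{|y|>M}$.

The function $H+\tilde q$ is a polynomial of degree at most $J$. Its expectation at $x+\xi$ is therefore the same under $F$ and under $F_*$, namely
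$$g_\lambda^G(x)+\bar q(x)-\bar q(0)-\bar q'(0)\,x .$$
This differs from $g_\lambda^G(x)$ by at most $\beta x^2/2$.

For $|y|>M$, we have $|\tilde q(y)|\le C\beta M^2(|y|/M)^{J+1}$. By (16), (17) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[|\tilde q(x+\xi)|\mathbf 1_{|x+\xi|>M}\big]\le C\beta M^2\,k_0/n\le Cc_1R/n .$$

Suppose now that $|x|>M/2$. We have $\|h_\lambda-H\|_\infty\le C\beta M^2$. Expand $H$ at $x$ to order $J$. The moments of $F$ and $F_*$ match, so (16) gives
$$|\mathbb EH(x+\xi)-\mathbb E_*H(x+\xi)|\le2Ws^{J-1}\frac{(M/2)^{J+1}}{(J+1)!}\le\beta M^2 .$$

In both cases, (17) yields
$$|\mathbb Eh_\lambda(x+\xi)-g_\lambda^G(x)|\le Cc_1\,[m(x)+R/n].$$
For $c_1$ small enough, this and (13) imply (3). Proposition 1 concludes the proof. It does not require the $\xi_i$ to have the same law. ∎

**Proof of Corollary 3.**

*Part (i).* We have $2/J\le\log(n)/J^2+1/\log n$ and $k_0/\log n\lesssim\Psi_0$. The upper bound thus follows from Theorem 4.

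The class $\mathcal S_J$ contains $\mathcal N(0,1)$, so Theorem 1 gives the lower bound $c\Psi_0$. Up to a constant, $\Psi_0$ dominates $k_0\log(n)/J^2$ when $k_0<8u_0$, and also when $4J>\log(n/k_0)\ge\zeta\log n$. In the remaining case, apply Theorem 3 with $u=k_0/8$.

*Part (ii), upper bounds.* Put $\psi(u)=u\log(en/u)$, which is increasing on $(0,n]$. Let
$$U^2=\sum_{j=1}^\Delta Y_{(k_0+j)}^2,\qquad N^2=\sum_{j=1}^\Delta\xi_{(j)}^2 .$$
Jensen's inequality gives $\mathbb EN^2\le K^2\Delta\log(2n/\Delta)$.

Under the null, $|Y_{(k_0+j)}|\le|\xi_{(j)}|$, so $U\le N$. Under the alternative, take a set of $k_0+\Delta$ indices that contains the support of $\theta$. Let $I$ index the $\Delta$ smallest values of $|Y_i|$ in this set. Then
$$U\ge\|Y_I\|_2\ge\|\theta_I\|_2-N\ge d_2(\theta,\mathbb B_0[k_0])-N .$$
By Markov's inequality, thresholding $U$ gives $\rho_\gamma^{*2}\lesssim\psi(\Delta)$ over $\mathcal S_1$, hence over $\mathcal S_2$. Over $\mathcal S_2$, Theorem 4 also gives $\rho_\gamma^{*2}\lesssim\sqrt n+\psi(k_0)$.

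*Part (ii), lower bounds.* When $\Delta\le n^{1/3}$, the Gaussian lower bound [5, Theorem 1] gives $\rho_\gamma^{*2}\gtrsim\Delta\log n$ for every $k_0$, which is enough. Assume from now on that $\Delta>n^{1/3}$.

In Lemma 1, take $u\le\Delta/50$, $\sigma_0=0$ and $\sigma_1=\delta_\tau+\delta_{-\tau}$, with $\tau^2=\log(1/\epsilon)$. Take $F_1=\mathcal N(0,1)$. The law $\bar F=F_1*\pi_1$ is centered and, since $\epsilon\le1/25$,
$$\int e^{x^2/4}d\bar F\le\sqrt2\,(1+2\sqrt\epsilon)\le2 .$$
For $\mathcal S_1$, choose $F_0=\bar F$ and $u=\Delta/50$. This gives $\rho_\gamma^{*2}\gtrsim\psi(\Delta)$.

For $\mathcal S_2$, choose $u=c\,(\Delta\wedge\sqrt n/\log n)$. The variance of $\bar F$ is $1+v$, with $v=2\epsilon\tau^2\le4c/\sqrt n$. Let $F_0\in\mathcal S_2$ be the image of $\bar F$ under multiplication by $b=(1+v)^{-1/2}$.

The Kullback–Leibler divergence of $\mathcal N(bx,b^2)$ from $\mathcal N(x,1)$ is at most $Cv^2(1+x^2)$. By convexity, the divergence of $F_0$ from $\bar F$ is at most $Cv^2$. For $c$ small, Pinsker's inequality and Lemma 1 give $\rho_\gamma^{*2}\gtrsim\psi(\Delta)\wedge\sqrt n$.

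Finally, apply Theorem 3 with $J=2$ and $u=e^{-8}(k_0\wedge\Delta)$. If $u\ge u_0$, it gives $\rho_\gamma^{*2}\gtrsim\psi(k_0)\wedge\psi(\Delta)$. If $u<u_0$, this quantity is $O(\log n)$ and is dominated by the previous bound. Adding the two bounds concludes the proof. ∎

**Proof of Theorem 5.** When $F=\mathcal N(0,1)$ is known, the control sample carries no information on $\theta$. The lower bound thus follows from Theorem 1.

For the upper bound, define
$$\hat\varphi(t)=\frac1n\sum_{j=1}^n\big(e^{it\xi'_j}-it\xi'_j\big),\qquad e_n=\hat\varphi-\varphi .$$
Let $\eta=e^{-L_0}/2$, with $L_0$ as in the proof of Corollary 2, and let $G=\{|\hat\varphi|\ge\eta\}$. Define $h_\lambda$ by (5), with $\hat\varphi$ in place of $\varphi$.

*Error on the characteristic function.* We have $e_n(0)=e_n'(0)=0$, and
$$\mathbb E|e_n(t)|^2\le C(t^4\wedge t^2)/n,\qquad\mathbb E|e_n^{(i)}(t)|^2\le C/n\quad(i=2,3).$$
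On $[-1,1]$, Taylor's formula gives $|e_n(t)|\le t^2\big(|e_n''(0)|+\int_{-1}^1|e_n'''|\big)$. By (12), the variable $E=\sup_\lambda\int|w_\lambda e_n|$ therefore satisfies $\mathbb E[E]\le C/\sqrt n$.

*Discarded frequencies.* The complement of $G$ is contained in $\{|\varphi|<2\eta\}\cup\{|e_n|>\eta\}$. For the first set, we use Lemma 3. For the second, we use Chebyshev's inequality on $[-1,1]$ and Markov's inequality elsewhere. Since $\sqrt n\,\eta\ge1$, this gives
$$\mathbb E\,\omega(G)\le\frac C{L_0}+\frac C{\sqrt n\,\eta}.$$

*Conclusion.* By Markov's inequality, (15) and $k_0\le n$, the following two bounds hold with probability at least $1-\gamma/4$:
$$k_0\,\omega(G)\le C\Psi_0,\qquad E\le C/\sqrt n .$$
Condition on such a control sample. Then
$$|\mathbb Eh_\lambda(x+\xi)-g_\lambda^G(x)|\le\frac E\eta\le\frac{C\Psi_0}n,$$
and
$$\|h_\lambda-g_\lambda^G\|_\infty\le\frac1\eta\int|w_\lambda|\,|1-\hat\varphi|\le\frac C\eta\le\frac{C\Psi_0}{\sqrt n}.$$
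With (10) and (13), these bounds give (3) and (4) when $R$ is a large enough multiple of $\Psi_0$. Proposition 1 with $\alpha=\gamma/4$ yields a test of risk at most $\gamma$. ∎
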